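# COMPACT FORMULATIONS FOR BOUNDED NETWORK-DUAL PROBLEMS WITH SMALL CONTINUOUS COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network-dual set is defined by difference constraints on continuous and integer variables. Its standard extended formulation lists the fractional parts that the continuous variables can take, and this list may be exponentially long. We show that the list can be avoided once the costs of the continuous variables are fixed. Suppose that these costs form an integer vector $c$ and that the integer variables range over $\{0,\dots,D\}$. Then the convex hull of the epigraph of the value function has an exact extended formulation of size polynomial in $\|c\|_1$, $D$ and the encoding length of the constraints. The right-hand sides are arbitrary rationals.

It follows that the feasible transshipments over time in a network with arbitrary transit times are described by a linear program of polynomial size, provided that the capacities are polynomially bounded integers or take a fixed number of values. For arbitrary capacities and any fixed $\varepsilon>0$, the same holds up to a factor $1-\varepsilon$ in the amounts shipped, with no change of the time horizon. We also prove the conjecture of Di Summa and Wolsey on the Wagner-Whitin relaxation of constant-capacity lot-sizing with sales.

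**Key words.** Mixed-integer programming, mixing sets, extended formulations, flows over time, lot-sizing.

**AMS subject classifications.** 90C11, 90C57, 90B10.

## 1. Introduction.

Many strong formulations in production planning are built from mixed-integer sets whose constraints bound differences of two variables. The basic example is the mixing set of Günlük and Pochet [8], which has one continuous variable and a compact extended formulation [16]. The general case is the *network-dual set*
$$N=\{(x_C,z)\in\mathbb R^C\times\mathbb Z^I: Ax_C+A'z\le d\},\tag{1}$$
where every row of $[A\mid A']$ contains at most one $+1$, at most one $-1$, and no other nonzero entry.

Conforti et al. [1] gave an extended formulation of $\operatorname{conv}(N)$ whose size grows with the number of fractional parts taken by the continuous variables at the vertices. This number is at most the common denominator of $d$, and it can be exponential in the encoding length. Descriptions in the original variables were found for special cases in [2, 3]. Di Summa and Wolsey [4] studied continuous variables linked by a bi-directed path, and described two such families by exponentially many mixing sets.

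Zambelli [22] recently proved that optimization over (1) is strongly polynomial. His algorithm relies on submodular function minimization, and he asks whether there is a more direct reduction, namely to one minimum-cost flow problem of polynomial size.

The situation is similar for transshipments over time. Hoppe and Tardos [11] gave a polynomial algorithm, again through submodular function minimization. The standard linear programs either have a constraint for every set of terminals or use the time-expanded network, whose size is proportional to the time horizon; see [21]. The condensed networks of Fleischer and Skutella [5] have polynomial size, but they lengthen the horizon.

In this paper we remove the dependence on the denominators, and hence on the horizon, when the costs of the continuous variables are given and small. For a cost vector $c$, let $Z$ be the projection of $N$ onto the integer variables and put
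$$f_c(z)=\min\{cx_C:(x_C,z)\in N\},\qquad P_c=\operatorname{conv}\{(z,\eta):z\in Z,\ \eta\ge f_c(z)\}.\tag{2}$$
A formulation of $P_c$ is tight for all costs on the integer variables. It also gives the same bound as $\operatorname{conv}(N)$ in any larger model that is linked to $N$ only through $z$.

Our main result, Theorem 3.1, applies when $c$ is integer and $0\le z\le D$. It gives an explicit formulation of $P_c$ of size polynomial in $\|c\|_1$, $D$ and the encoding length. To our knowledge, no polynomial bound was known even for binary $z$ and $c\in\{0,\pm1\}^C$. The theorem concerns $P_c$, and makes no claim about $\operatorname{conv}(N)$ itself.

The plan of the paper is as follows. In §2 we normalize the set and recall what duality says about it. In §3 we construct the formulation and prove that it is exact. In §4 we apply it to transshipments over time. The resulting formulations are exact when the capacities are small or take few values, and approximate otherwise. In §5 we prove the conjecture on lot-sizing with sales that closes [4], and obtain a combinatorial separation algorithm. That section is independent of §§3–4 and puts no restriction on costs. Some open questions are collected in §6.

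We write $a^+=\max\{a,0\}$, $a(X)=\sum_{i\in X}a_i$ and $a_{i,j}=\sum_{k=i}^ja_k$. The indicator of a statement $\mathcal A$ is $\mathbf 1[\mathcal A]$. To *clip* a number to an interval is to replace it by the nearest point of the interval. *Bit* $p$ of an integer $a$ is $\lfloor a/2^p\rfloor\bmod 2$.

## 2. Network-dual sets and duality.

Throughout §§2–3 we assume that $N\ne\varnothing$, that its constraints include $0\le z\le D$, and that $f=f_c$ is finite on $Z$. Except in §3.5, $c$ is integer and $U=\max\{1,\|c\|_1\}$.

We first normalize the set. Multiply all variables by the common denominator $Q$ of $d$, so that the right-hand sides become integer. The integer variables now take values in $R_k=\{0,Q,\dots,DQ\}$. Add to $I$ a dummy index $0$ with $R_0=\{0\}$, and use it to write bounds as differences.

Next, add bounds of polynomial encoding length on the continuous variables, large enough to leave $f$ unchanged. After a translation, the constraints include $0\le x_v\le 2^L-1$ for all $v\in V=C\cup I$. Here $L$ is polynomial in the encoding length. We write $n=|V|$, $z=x_I$ and $cx=cx_C$.

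Regard a constraint $x_v-x_u\le d_{uv}$ as an arc from $u$ to $v$ of length $d_{uv}$, and let $\delta_{uv}$ be the distance from $u$ to $v$. Then $|\delta_{uv}|<2^L$, and $N$ consists of the vectors $x$ with $x_k\in R_k$ for $k\in I$ and
$$s_{uv}(x):=x_u+\delta_{uv}-x_v\ge0,\qquad u,v\in V.$$
The set $N$ is closed under componentwise maximum and minimum. Its projection $Z$ is defined by the constraints with $u,v\in I$. By total unimodularity, $\operatorname{conv}(Z)$ is described by $z_0=0$ and
$$z_l-z_k\le Q\lfloor\delta_{kl}/Q\rfloor,\qquad k,l\in I.\tag{3}$$

A vector $y\in\mathbb R_+^{V\times V}$ is a *$c$-flow* if $\sum_uy_{vu}-\sum_uy_{uv}=c_v$ for every $v\in C$. Put
$$c'=(n+1)c+(1,\dots,1),\qquad U'=(n+1)U+n.$$

**LEMMA 2.1.** *Let $z\in Z$.*

*(i) There is a $c$-flow $y$ with entries at most $U$ such that $\sum_{u,v}y_{uv}s_{uv}(x)=cx-f(z)$ for all $x\in N$ with $x_I=z$.*

*(ii) There are an integer point $x\in N$ with $x_I=z$ and $cx=f(z)$, and an integer $c'$-flow $y$ with entries at most $U'$, such that $s_{uv}(x)=0$ whenever $y_{uv}>0$.*

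*Proof.* For (i), take a basic optimal dual solution of the linear program defining $f(z)$.

For (ii), take basic optimal primal and dual solutions for the cost $c'$. It remains to check that $x$ is also optimal for $c$. Splitting a feasible direction at $x$ into its level sets shows that the cone of feasible directions is generated by vectors $\pm\chi_X$ with $X\subseteq C$. Since $c'(X)=(n+1)c(X)+|X|$ and $c(X)$ is an integer, $\pm c'(X)\ge0$ implies $\pm c(X)\ge0$. ∎

The next statement is a dual form of the formulation in [1], with a bound on the multipliers. Its proof is the usual duality for closure problems [18]. The *admissible values* of a node are all the integers if the node is in $C$, and the elements of $R_k$ if it is $k\in I$. The *box* is the set of vectors with admissible entries in $[0,2^L-1]$.

**PROPOSITION 2.2.** *Let $F(x)=\sum_vF_v(x_v)$ be nonnegative on the integer points of $N$, where $F_v$ is $K$-Lipschitz for $v\in C$. Then on the whole box*
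$$F(x)=F^0+\sum_{u,v\in V}T_{uv}(x_u,x_v),\tag{4}$$
*where $F^0\ge0$ and each $T_{uv}(a,b)$, defined for admissible $a$ and $b$, has the following properties.*

*(i) It is the sum of a function of $a$ and a function of $b$.*

*(ii) It is $K$-Lipschitz in each argument that belongs to a node of $C$.*

*(iii) It is nonnegative whenever $b\le a+\delta_{uv}$.*

*Proof.* A *threshold* is a pair $(v,t)$ with $t\in\{0,\dots,2^L\}$ if $v\in C$, and $t\in R_v\cup\{Q+\max R_v\}$ if $v\in I$. Write $(v,t)\to(u,t')$ if $b\ge t$ implies $a\ge t'$ for all admissible values $a$ of $u$ and $b$ of $v$ with $b\le a+\delta_{uv}$. By the triangle inequality, $\tau_1\to\tau_2\to\tau_3$ implies $\tau_1\to\tau_3$ when the node of $\tau_2$ is in $C$.

Consider the system consisting of $\xi_{(0,0)}=1$, $\xi_{(0,Q)}=0$, and $\xi_\tau\le\xi_{\tau'}$ whenever $\tau\to\tau'$. It is totally unimodular and implies $0\le\xi\le1$. Its integer solutions are exactly the vectors $\xi_{(v,t)}=\mathbf 1[x_v\ge t]$ given by the integer points $x$ of $N$.

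On the box, $F$ is an affine function of these indicators. At the thresholds of continuous nodes its coefficients have absolute value at most $K$. By linear programming duality, this affine function equals
$$F^0+\sum_{\tau\to\tau'}\psi_{\tau\tau'}(\xi_{\tau'}-\xi_\tau)\qquad\text{with }F^0\ge0,\ \psi\ge0.$$
Choose $\psi$ with minimum sum. No threshold of a continuous node then has positive multipliers both entering and leaving it, since they could be short-cut. Hence the multipliers at such a threshold sum to at most $K$. Let $T_{uv}$ collect the terms in which $\tau'$ belongs to $u$ and $\tau$ belongs to $v$. ∎

## 3. A compact formulation.

### 3.1. The formulation.

We use the constants
$$B=n^2U',\qquad \Gamma=48(U+1)n^2+L+1,\qquad \ell=5n(D+1).$$
Let $G$ be the least power of two with $G\ge10B$, and let $h$ be the least integer such that
$$2^h\ge\max\{5BG\Gamma n^2L^2,\ (L\ell^2+2)^2\}.\tag{5}$$
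Thus $2^h$ is polynomial in $n$, $L$, $U$ and $D$.

With a pair $(x,y)$ as in Lemma 2.1(ii) we associate the following *attributes*, where $0\le p\le L$.

- The values $z_k\in R_k$, for $k\in I$.
- The flow values $y_{uv}\in\{0,\dots,U'\}$, for $u,v\in V$.
- The residues $r_{v,p,\pi}=\lfloor x_v/2^p\rfloor\bmod\pi$, for $v\in C$ and $2\le\pi\le2^h$.
- The numbers $\sigma_{u,v,p}$ obtained by clipping $\lfloor x_u/2^p\rfloor+\lfloor\delta_{uv}/2^p\rfloor-\lfloor x_v/2^p\rfloor$ to $[-2,1]$, for $u,v\in V$.

We write $\beta_{v,p}$ for $r_{v,p,2}$ if $v\in C$, and for bit $p$ of $z_v$ if $v\in I$. The attributes obey the following *rules*, each of which involves at most four of them.

**(R1)** $z_l\le z_k+\delta_{kl}$ for $k,l\in I$.

**(R2)** $r_{v,L,\pi}=0$, and $r_{v,p,\pi}\equiv2r_{v,p+1,\pi}+\beta_{v,p}\pmod\pi$ for $p<L$. For $i<h$, bit $i$ of $r_{v,p,2^h}$ equals $\beta_{v,p+i}$, and is $0$ if $p+i\ge L$.

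**(R3)** $\sigma_{u,v,L}=\lfloor\delta_{uv}/2^L\rfloor$. For $p<L$, the number $\sigma_{u,v,p}$ equals $2\sigma_{u,v,p+1}+\beta_{u,p}+(\text{bit }p\text{ of }\delta_{uv})-\beta_{v,p}$ clipped to $[-2,1]$.

**(R4)** $\sigma_{u,v,p}\ge-1$ and $\sigma_{u,v,0}\ge0$. If $y_{uv}>0$, then $\sigma_{u,v,p}\le0$.

Rule (R4) holds because $s_{uv}(x)\ge0$, with equality when $y_{uv}>0$.

The formulation is a fixed level of the Sherali–Adams construction [20], applied to the attributes. For every set of at most 25 attributes, its variables form a probability distribution on the assignments that obey all rules contained in that set. The distributions are required to agree on common subsets.

Call a function *local* if it depends on at most 25 attributes, and denote its expectation by $\langle\cdot\rangle$. We extend this notation term by term to sums of local functions. An *event* is a local function with values in $\{0,1\}$. We also impose
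$$\Big\langle w\Big(\sum_uy_{vu}-\sum_uy_{uv}-c'_v\Big)\Big\rangle=0,\qquad v\in C,\tag{6}$$
for the indicator $w$ of every assignment to at most 24 attributes. Finally, reading $x_v$ as $\sum_{p<L}2^p\beta_{v,p}$, we link the formulation to a point $(\bar z,\eta)$ by
$$\bar z_k=\langle z_k\rangle\quad(k\in I),\qquad \eta\ge\langle cx\rangle.\tag{7}$$

**THEOREM 3.1.** *Let $N$ be a nonempty network-dual set with rational right-hand sides and $0\le z\le D$. Let $c$ be an integer vector for which $f_c$ is finite. Then the linear system above is an extended formulation of $P_c$. It can be constructed in time polynomial in $\|c\|_1$, $D$ and the encoding length of $N$.*

There are polynomially many attributes, each with polynomially many values, so the bound on the size is clear. The pair in Lemma 2.1(ii) gives a solution in which all distributions are point masses. Hence the projection contains $P_c$. Moreover, (R1) implies that $\bar z$ satisfies (3).

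For §§3.2–3.4 we therefore fix a solution of the system and an affine function
$$S(x)=cx-\gamma z-\gamma'$$
that is nonnegative on $N$. To prove the theorem we must show that $\langle S\rangle\ge0$.

Here is the idea. Suppose that $x$ is as in Lemma 2.1(ii) and that $S(x)$ is small compared with $2^q$. Then $\lfloor x_v/2^q\rfloor$ lies in a short list that depends only on $S$, so a single residue identifies it. Reading $h$ further bits locates $x_v$ to within $2^{q-h}$. We evaluate (4) one bit at a time in this way. A failure of the list at scale $2^q$ causes an error of order $2^{q-h}$. But it also forces $S$ to be of order $2^q$, which more than pays for the error.

Identifying the members of a short list by their residues is the device of Fredman, Komlós and Szemerédi [7]. Absorbing small errors into a dominant nonnegative term is in the spirit of Hrubeš [12].

### 3.2. Guessing the leading bits.

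Fix $v\in C$ and $q$ with $h\le q<L$, and let $\lambda=2^q/G$. For $k\in I$ and $\alpha\in R_k$, let $a(k,\alpha)$ be the least integer $t$ for which some $x\in N$ satisfies
$$x_k\ge\alpha,\qquad S(x)+(x_v-t)^+\le\lambda.\tag{8}$$
Put $a(k,\alpha)=+\infty$ if there is no such $t$. Define the list
$$\mathcal L_{v,q}=\{j\in\mathbb Z:\ 0\le j<2^{L-q},\ |j2^q-a(k,\alpha)|\le2^{q+1}\text{ for some }(k,\alpha)\}.$$

The list has at most $\ell$ members, so the product of their differences has fewer than $L\ell^2$ prime divisors. By (5), we can choose a prime $\pi\le2^h$ modulo which the members are distinct. Let $J_{v,q}$ be the member congruent to $r_{v,q,\pi}$, or $0$ if there is none. For $q\ge L$ put $J_{v,q}=0$.

For $0\le p\le L$, our *guess* for $x_v$ rounded down to a multiple of $2^p$ is
$$g_{v,p}=2^{p+h}J_{v,p+h}+2^pr_{v,p,2^h}.$$
It depends on at most two attributes, and $g_{v,L}=0$. For $p<L$ we also put
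$$g'_{v,p}=g_{v,p+1}+2^p\beta_{v,p}.$$
For $k\in I$ let $g_{k,p}=g'_{k,p}=z_k$. The vectors $g_p=(g_{v,p})_{v\in V}$ and $g'_p=(g'_{v,p})_{v\in V}$ always lie in the box.

The number of wrong bits of a guess, and the total weighted error, are
$$e_{v,p}=\sum_{b=p}^{L-1}\mathbf 1[\text{bit }b\text{ of }g_{v,p}\ne\beta_{v,b}],\qquad \Delta=\sum_{v\in C}\sum_{p=0}^{L-1}2^pe_{v,p}.$$
Let $\mu$ be the largest of the numbers
$$2^q\,\big\langle\mathbf 1[\text{bit }b\text{ of }2^qJ_{v,q}\ne\beta_{v,b}]\big\rangle,\qquad v\in C,\ h\le q\le b<L,\tag{9}$$
with $\mu=0$ if there are none. By (R2), only bits in positions $b\ge p+h$ contribute to $e_{v,p}$. Therefore
$$\langle\Delta\rangle\le nL^22^{-h}\mu.\tag{10}$$

The next lemma shows that the formulation can trace inconsistent guesses to wrong bits.

**LEMMA 3.2.** *Let $w$ be an event on at most four attributes. In each of the following cases, $\langle w\mathbf 1[\mathcal A]\rangle\le\langle we\rangle$.*

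*(i) $\mathcal A$ says that $g_{v,p}$ and $g_{v,q}$ differ in a bit of position at least $\max\{p,q\}$, and $e=e_{v,p}+e_{v,q}$. The same holds with $g'_{v,p}$ and $e_{v,p+1}$ in place of $g_{v,p}$ and $e_{v,p}$.*

*(ii) $e=e_{u,p}+e_{v,p}$, and $\mathcal A$ says that at least one of the following holds:*
$$s_{uv}(g_p)<-2^{p+1};\qquad p=0\text{ and }s_{uv}(g_p)<0;\qquad y_{uv}>0\text{ and }s_{uv}(g_p)>2^{p+1}.$$

*(iii) $\mathcal A$ says that $r_{v,p,\pi}\not\equiv g_{v,p}/2^p\pmod\pi$, and $e=e_{v,p}$.*

*Proof.* Split $w$ according to the attributes on which $\mathcal A$ and its guesses depend. We may then assume that the guesses are constant on $w$ and that $\mathcal A$ holds on $w$.

In case (i), one of the two differing bits is wrong.

In case (ii), run the recursion (R3) on the bits of $g_{u,p}$ and $g_{v,p}$, obtaining constants $\sigma^*_L,\dots,\sigma^*_p$. The number $s_{uv}(g_p)$ equals $2^p$ times the unclipped value of $\sigma^*_p$, plus a remainder. This remainder lies in $(-2^p,2^{p+1})$ and vanishes if $p=0$. Hence $\sigma^*_p$ violates (R4), and so $\sigma_{u,v,p}\ne\sigma^*_p$ on $w$.

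On the other hand $\sigma_{u,v,L}=\sigma^*_L$, and for $p\le b<L$ rule (R3) gives
$$\begin{aligned}\mathbf 1[\sigma_{u,v,b}\ne\sigma^*_b]\le{}&\mathbf 1[\sigma_{u,v,b+1}\ne\sigma^*_{b+1}]\\&+\mathbf 1[\text{bit }b\text{ of }g_{u,p}\ne\beta_{u,b}]+\mathbf 1[\text{bit }b\text{ of }g_{v,p}\ne\beta_{v,b}].\end{aligned}$$
Multiply these local inequalities by $w$, take expectations, and add.

Case (iii) is the same argument applied to the recursion in (R2). ∎

Every pointwise inequality used here and below involves at most 25 attributes.

### 3.3. Valid inequalities are nearly satisfied.

For a separable function $F(x)=\sum_vF_v(x_v)$, define
$$\widehat F=F(g_L)+\sum_{p=0}^{L-1}\big(F(g'_p)-F(g_{p+1})\big).$$
Expanded node by node, this is a sum of local functions. The map $F\mapsto\widehat F$ is linear, and it leaves functions of one integer variable unchanged. It also leaves affine functions unchanged, whether or not the guesses are correct. In particular $\widehat S=S$.

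**LEMMA 3.3.** *Let $F$ be as in Proposition 2.2, and let $w$ be an event on at most four attributes. Then*
$$\langle w\widehat F\rangle\ge-48Kn^2\langle w\Delta\rangle.$$

*Proof.* By (4), it suffices to show that $\langle w\widehat T\rangle\ge-48K\langle w\Delta\rangle$ for each $T=T_{uv}$. If $u,v\in I$, then $\widehat T\ge0$ by (R1). Assume therefore that at least one of the two nodes is continuous, and put
$$A_p=T(g_{u,p},g_{v,p}),\qquad A'_p=T(g'_{u,p},g'_{v,p}).$$
Let $\kappa_p$ be $A_p$ clipped to $[-K2^{p+1},K2^{p+1}]$ if $p\ge1$, and to $[0,2K]$ if $p=0$. Then
$$\widehat T=\kappa_0+(A_L-\kappa_L)+\sum_{p<L}W_p,\qquad W_p:=A'_p-A_{p+1}-\kappa_p+\kappa_{p+1}.\tag{11}$$

Call position $p$ *good* if neither of the first two conditions in Lemma 3.2(ii) holds. At a good position, properties (ii) and (iii) of $T$ show that $A_p$ is not below its clipping interval. Hence
$$A_p-\kappa_p=(A_p-K2^{p+1})^+.$$
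Position $L$ is always good, so the first two terms in (11) are nonnegative.

We always have $|A'_p-A_{p+1}|\le K2^{p+1}$, and therefore $W_p\ge-8K2^p$. Now suppose that $p$ and $p+1$ are good, and that $g'_p$ agrees with $g_p$ at $u$ and at $v$. Then $A_p=A'_p\ge A_{p+1}-K2^{p+1}$, so
$$W_p=(A_p-K2^{p+1})^+-(A_{p+1}-K2^{p+2})^+\ge0.$$
Parts (i) and (ii) of Lemma 3.2 cover all the other cases. They give
$$\langle wW_p\rangle\ge-16K2^p\,\langle w(e_{u,p}+e_{v,p}+e_{u,p+1}+e_{v,p+1})\rangle.$$
Summing over $p$ proves the lemma. ∎

### 3.4. Exactness of the formulation.

We now complete the proof of Theorem 3.1. For an event $w$ on at most four attributes, define
$$M(w)=\langle wS\rangle+\Gamma\langle w\Delta\rangle.$$
This quantity is additive over disjoint events. Lemma 3.3, applied to $S$, gives
$$M(w)\ge48\langle w\Delta\rangle\ge0.\tag{12}$$
If $\mu=0$, then (10) and (12) with $w=1$ show that $\langle S\rangle\ge0$.

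Assume that $\mu>0$. Let $v,q,b$ attain the maximum in (9), and let $w^*$ be the corresponding event. Write $\lambda=2^q/G=2^p$; note that $0\le p<q$. Split $w^*$ according to the value of $g_{v,q}$, which uses a coarser list than $J_{v,q}$ does. Consider one of the resulting events,
$$w=w^*\,\mathbf 1[g_{v,q}=t],$$
where $t$ is a multiple of $2^q$. It depends on at most four attributes. We will prove that
$$\lambda\langle w\rangle\le5Bn\,M(w).\tag{13}$$

**Case 1: $t/2^q\in\mathcal L_{v,q}$.**

Let $\pi$ be the prime chosen for this list. Where $r_{v,q,\pi}\equiv t/2^q$, we have $2^qJ_{v,q}=t=g_{v,q}$, so $w^*$ says that bit $b$ of $g_{v,q}$ is wrong. On the rest of $w$, Lemma 3.2(iii) applies. Hence $\lambda\langle w\rangle\le\lambda\langle we_{v,q}\rangle\le\langle w\Delta\rangle$, and (13) follows from (12).

**Case 2: $t/2^q\notin\mathcal L_{v,q}$.**

Every pair $(k,\alpha)$ is now either *low*, meaning that $a(k,\alpha)<t-2^{q+1}$, or *high*, meaning that $a(k,\alpha)>t+2^{q+1}$. We first show that $S$ is large when some $z_k$ reaches a high level. We then use the flow attributes to show that this must happen.

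CLAIM 1: If $(k,\alpha)$ is high, then $\lambda\langle w\mathbf 1[z_k\ge\alpha]\rangle\le M(w)$.

*Proof of claim.* Let $H(x_v)=\min\{\lambda,(x_v-t-2^q)^+\}$. Since $a(k,\alpha)>t+2^q$, the function
$$S(x)+H(x_v)-\lambda\mathbf 1[x_k\ge\alpha]$$
is nonnegative on $N$. Lemma 3.3 with $K=U+1$ gives
$$\lambda\langle w\mathbf 1[z_k\ge\alpha]\rangle\le\langle wS\rangle+\langle w\widehat H\rangle+48(U+1)n^2\langle w\Delta\rangle.$$

We have $H(0)=0$, and the term $H(g'_{v,i})-H(g_{v,i+1})$ of $\widehat H$ is at most $\min\{2^i,\lambda\}$. This term vanishes unless $g'_{v,i}>t+2^q$. In that case $g'_{v,i}$ differs from $t$ in a bit of position at least $\max\{i,q\}$. By Lemma 3.2(i),
$$\langle w\widehat H\rangle\le\sum_{i<L}\langle w(2^ie_{v,i+1}+\lambda e_{v,q})\rangle\le(L+1)\langle w\Delta\rangle.$$
The claim follows from the definition of $\Gamma$.

If $(0,0)$ is high, Claim 1 already gives (13). Assume therefore that some pair is low.

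For each $k$ that occurs in a low pair, take the largest such $\alpha$. Choose a point of $N$ that satisfies (8) for the least possible integer $a(k,\alpha)$. Let $m\in N$ be the componentwise maximum of the chosen points.

Since $S$ is affine and nonnegative on $N$, we have $S(x\vee x')\le S(x)+S(x')$ for $x,x'\in N$. Consequently
$$S(m)\le n\lambda,\qquad m_v\le t-2^q.\tag{14}$$
Moreover, every pair $(k,\alpha)$ with $\alpha>m_k$ is high.

For $u\in V$, let $\zeta_u$ be $g_{u,p}-m_u$ clipped to $[0,2^q]$. For $k\in I$ we have $\zeta_k\le G\lambda\mathbf 1[z_k\ge m_k+Q]$. Claim 1 and (12) therefore give
$$\sum_{k\in I}\langle w\zeta_k\rangle\le Gn\,M(w).\tag{15}$$

CLAIM 2: Let $\Theta=\big\langle w\big(2\lambda+G\Delta+\sum_{k\in I}\zeta_k\big)\big\rangle$. Then $\langle w\zeta_v\rangle\le2B\Theta+B\lambda\langle w\rangle$.

*Proof of claim.* For distinct nodes $i$ and $j$,
$$(g_{i,p}-m_i)-(g_{j,p}-m_j)=s_{ij}(g_p)-s_{ij}(m).$$
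Clipping is nondecreasing and 1-Lipschitz. Hence, unless a condition of Lemma 3.2(ii) holds for $(i,j)$,
$$\zeta_i-\zeta_j\ge-2\lambda-s_{ij}(m),\qquad y_{ij}(\zeta_i-\zeta_j)\le2\lambda U'.$$
In all cases $|\zeta_i-\zeta_j|\le G\lambda$. Since $\lambda e_{i,p}$ and $\lambda e_{j,p}$ are either zero or distinct terms of $\Delta$, Lemma 3.2(ii) yields
$$\langle w(\zeta_i-\zeta_j)\rangle\ge-\langle w(2\lambda+G\Delta)\rangle-s_{ij}(m)\langle w\rangle,\tag{16}$$
$$\langle wy_{ij}(\zeta_i-\zeta_j)\rangle\le U'\langle w(2\lambda+G\Delta)\rangle.\tag{17}$$

Add (17) over all pairs and use (6). The net flow at an integer node is at most $nU'$ in absolute value, so
$$\langle w\,c'\zeta_C\rangle\le B\Theta.$$
Next, add (16) over all pairs, weighted by the $c$-flow that Lemma 2.1(i) provides for $m_I$. The weighted slacks at $m$ sum to $cm-f(m_I)\le S(m)\le n\lambda$. Hence
$$\langle w\,c\zeta_C\rangle\ge-n^2U\Theta-n\lambda\langle w\rangle.$$
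Finally, $\zeta_v\le\sum_{u\in C}\zeta_u=c'\zeta_C-(n+1)c\zeta_C$. Both $(n+1)n^2U$ and $(n+1)n$ are at most $B$, which proves the claim.

By (14), $\zeta_v=G\lambda$ unless $g_{v,p}<t$. If $g_{v,p}<t$, then $g_{v,p}$ differs from $t$ in a bit of position at least $q$. Lemma 3.2(i) therefore gives
$$\langle w\zeta_v\rangle\ge G\lambda\langle w\rangle-G\langle w\Delta\rangle.$$
Combining this with Claim 2 and (15), we obtain
$$(G-5B)\lambda\langle w\rangle\le(2B+1)G\langle w\Delta\rangle+2BGn\,M(w).$$
As $G-5B\ge G/2$, inequality (13) follows from (12). This concludes Case 2.

Now add (13) over all $t$, and use $M(1-w^*)\ge0$. Together with (10) and (5), this gives
$$\frac\mu G=\lambda\langle w^*\rangle\le5Bn\big(\langle S\rangle+\Gamma\langle\Delta\rangle\big)\le5Bn\langle S\rangle+\frac\mu G.$$
Thus $\langle S\rangle\ge0$, and Theorem 3.1 is proved. ∎

### 3.5. Costs with few parameters.

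Large or fractional costs can be allowed if they are generated by a few numbers.

**COROLLARY 3.4.** *Let $N$ be as in Theorem 3.1 and let $k$ be fixed. Let $c=\sum_{i=1}^k\gamma_ic^i$, where the $c^i$ are integer vectors and the $\gamma_i$ are arbitrary rationals, and suppose that $f_c$ is finite. Then an extended formulation of $P_c$ can be constructed in time polynomial in $U=\sum_i\|c^i\|_1$, $D$ and the encoding length of the data.*

*Proof.* We may assume that $U\ge1$. Consider the cone of all $\gamma'\in\mathbb R^k$ such that $a\gamma'\ge0$ for every integer vector $a$ with $\|a\|_\infty\le U$ and $a\gamma\ge0$. This cone is pointed. By Cramer's rule, its extreme rays have integer generators with entries at most $k!\,U^k$ in absolute value.

Write $\gamma$ as a nonnegative combination of at most $k$ of these generators. This gives $c=\sum_j\mu_j\bar c^j$, where the $\bar c^j$ are integer vectors of polynomial norm.

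By construction, $\pm c(X)\ge0$ implies $\pm\bar c^j(X)\ge0$ for every $X\subseteq C$. As in Lemma 2.1, a point attaining $f_c(z)$ therefore attains each $f_{\bar c^j}(z)$. Hence $f_c=\sum_j\mu_jf_{\bar c^j}$.

These value functions are $L^\natural$-convex [22]. The convex envelope of an $L^\natural$-convex function $f$ is $z\mapsto\int_0^1f(\lfloor z+\theta(1,\dots,1)\rfloor)\,d\theta$ in the unscaled variables [17, §7.7], and this is linear in $f$. So $P_c$ is described by $\eta\ge\sum_j\mu_j\eta_j$ and $(z,\eta_j)\in P_{\bar c^j}$ for all $j$. ∎

## 4. An application: transshipments over time.

Consider a digraph with $m$ arcs, capacities $u_a>0$ and rational transit times $\tau_a\ge0$. Its terminals form a set $S=S^+\cup S^-$ of sources and sinks, and $T>0$ is a rational horizon. Let $P(u)\subseteq\mathbb R^S$ be the set of supply and demand vectors that can be realized by a flow over time within the horizon. Demands are negative.

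For $X\subseteq S$, let $o_u(X)$ be the largest amount that can be sent from $S^+\cap X$ to $S^-\setminus X$ by time $T$. We use three known facts [6, 11, 21].

**(F1)** The function $o_u$ is submodular, $o_u(\varnothing)=o_u(S)=0$, and $P(u)$ is its base polytope (Klinz's criterion):
$$P(u)=\{b:\ b(S)=0,\ b(X)\le o_u(X)\text{ for all }X\subseteq S\}.$$

**(F2)** $o_u(X)$ is the maximum of $\sum_\rho\phi_\rho(T-\tau(\rho))$ over the static path flows $\phi$ from $S^+\cap X$ to $S^-\setminus X$ that respect the capacities.

**(F3)** $o_u(X)$ is the minimum of $\sum_{a=(i,j)}u_a(\alpha_j-\tau_a-\alpha_i)^+$ over the vectors $\alpha$ with $\alpha\le0$ on $S^+\cap X$ and $\alpha\ge T$ on $S^-\setminus X$.

**THEOREM 4.1.** *If the capacities are integer, an extended formulation of $P(u)$ can be constructed in time polynomial in $\max_au_a$ and the encoding length of the network and horizon. If the capacities take a fixed number of distinct rational values, it can be constructed in polynomial time.*

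*Proof.* Rescale time so that $T=1$. Clipping $\alpha$ to $[0,1]$ does not increase the sum in (F3).

Take a binary variable $z_i$ for each terminal, and continuous variables $\alpha_i,\omega_a\in[0,1]$ for the nodes and arcs. Consider the network-dual set defined by
$$\alpha_i\le z_i\quad(i\in S^+),\qquad\alpha_i\ge z_i\quad(i\in S^-),$$
$$\omega_a\ge\alpha_i,\qquad\omega_a\ge\alpha_j-\tau_a\qquad(a=(i,j)),$$
with cost $\sum_{a=(i,j)}u_a(\omega_a-\alpha_i)$. By (F3), $f_c(\chi_{S\setminus X})=o_u(X)$. Here $D=1$ and $\|c\|_1\le2\sum_au_a$. Theorem 3.1 or Corollary 3.4 therefore gives a formulation of $P_c$ within the stated time.

By (F1), $b\in P(u)$ if and only if $b(S)=0$ and
$$\min\{\eta+bz:(z,\eta)\in P_c\}\ge0.$$
Following Martin [14], replace this linear program by its dual. Then $b$ occurs only in the right-hand sides. Dual feasibility, together with nonnegativity of the dual objective, is the required linear system. ∎

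Unit capacities already give a family with no restriction on its numerical data. Take a bipartite graph with rational weights $w_{ij}\ge0$. For a set $X$ of left nodes, let $\nu(X)$ be the maximum weight of a matching whose left ends lie in $X$.

**COROLLARY 4.2.** *The polymatroid $\{b\ge0:b(X)\le\nu(X)\text{ for all }X\}$ has an extended formulation of size polynomial in the encoding length of the weighted graph.*

*Proof.* Choose $T>\max w_{ij}$. Direct each edge from left to right, with transit time $T-w_{ij}$. Feed each left node from its own source, and join each right node to a common sink, using arcs of transit time $0$. Give all arcs capacity $1$. By (F2), $o_u=\nu$ on sets of sources. By (F1), the polymatroid is the projection of $P(u)$ onto the sources. ∎

For arbitrary capacities we combine Theorem 4.1 with the shifting technique of Hochbaum and Maass [10].

**PROPOSITION 4.3.** *Fix $\varepsilon\in(0,1)$. For arbitrary rational capacities, one can construct in polynomial time an extended formulation of a polytope $P'$ such that $(1-\varepsilon)P(u)\subseteq P'\subseteq P(u)$.*

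*Proof.* Let $q=\lceil3/\varepsilon\rceil$ and $K=2mq$. Define the *class* of arc $a$ as $\lfloor\log_Ku_a\rfloor$. Let $\mathcal I$ be the set of integers $i$ such that the class of some arc lies strictly between $i$ and $i+q$. Then $|\mathcal I|\le mq$.

For $i\in\mathcal I$, put $u^i_a=0$ if $a$ has class at most $i$. Otherwise let $u^i_a$ be $\min\{u_a,mK^{i+q}\}$ rounded down to a multiple of $K^i$. The vector $u^i/K^i$ is integer, with entries at most $mK^q$. Theorem 4.1 therefore gives a polynomial-size formulation of the Minkowski sum
$$P'=\frac1{q+1}\sum_{i\in\mathcal I}P(u^i).$$

For an arc $a$, each of the $q$ integers just below its class contributes at most $u_a$ to $\sum_iu^i_a$. All smaller integers together contribute at most $2mu_a/K\le u_a$. Adding the flows over time shows that $P'\subseteq P(u)$.

For the other inclusion, fix $X$ and an optimal path flow in (F2). The class of a path is the least class of its arcs. The paths with class strictly between $i$ and $i+q$ carry at most $mK^{i+q}$ in total, and they use only arcs of capacity at least $K^{i+1}$. After multiplication by $1-1/K$, their flow respects $u^i$.

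Each path is selected for $q-1$ values of $i$, so
$$\frac1{q+1}\sum_io_{u^i}(X)\ge\frac{q-1}{q+1}\Big(1-\frac1K\Big)o_u(X)\ge(1-\varepsilon)\,o_u(X).$$
A sum of base polytopes is the base polytope of the sum of the functions. Hence $(1-\varepsilon)P(u)\subseteq P'$ by (F1). ∎

## 5. Constant-capacity lot-sizing with sales.

We now use the notation of [4]. There are $n$ periods and the capacity is $1$. In period $t$, the set-up variable is $y_t$, the final stock is $s_t$, and the sales $v_t$ have bounds $0\le l_t\le u_t$. For $1\le k\le n$, let $X_k$ be defined by $s_{k-1}\ge0$ and
$$s_{k-1}+y_{k,t}\ge v_{k,t},\qquad l_t\le v_t\le u_t,\qquad y_t\in\{0,1\},\qquad k\le t\le n.$$

The Wagner-Whitin relaxation is $X^{WW}=\bigcap_kX_k$. Di Summa and Wolsey described each $\operatorname{conv}(X_k)$ by mixing inequalities. They conjectured that these polyhedra together give $\operatorname{conv}(X^{WW})$ [4, §5]. The case $l=u$ is due to Pochet and Wolsey [19], and the uncapacitated problem with sales was treated by Loparic et al. [13].

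For $T\subseteq\{k,\dots,n\}$, put $d^T_t=u_t$ if $t\in T$ and $d^T_t=l_t$ otherwise. Empty sums are zero. Define
$$\Phi_{k,T}(y)=\int_0^1\max_{k-1\le\tau\le n}\big(\lfloor d^T_{k,\tau}+\varphi\rfloor-y_{k,\tau}\big)\,d\varphi .$$
This function is convex and piecewise linear.

**THEOREM 5.1.** *We have $\operatorname{conv}(X^{WW})=\bigcap_{k=1}^n\operatorname{conv}(X_k)$. This polyhedron is described by $l\le v\le u$, $0\le y\le1$ and*
$$s_{k-1}+\sum_{t\in T}(u_t-v_t)\ge\Phi_{k,T}(y),\qquad1\le k\le n,\quad T\subseteq\{k,\dots,n\}.\tag{18}$$
*Its separation problem reduces to $n$ maximum flow computations in a network with $O(n^2)$ arcs.*

*Proof.* Let $g_{k,T}(y)=\max_{k-1\le\tau\le n}(d^T_{k,\tau}-y_{k,\tau})$. Since $\int_0^1\lfloor a+\varphi\rfloor\,d\varphi=a$, we have $\Phi_{k,T}=g_{k,T}$ on integer vectors. On $X_k$, the left side of (18) is at least $g_{k,T}(y)$. By convexity, (18) is valid for $\operatorname{conv}(X_k)$.

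It remains to show that a point $(s,v,y)$ satisfying the bounds and (18) lies in $\operatorname{conv}(X^{WW})$. We round $y$ along its cumulative sums, as in the regular sequences of Hajek [9]. For $\theta\in[0,1)$, put
$$y^\theta_t=\lfloor y_{1,t}+\theta\rfloor-\lfloor y_{1,t-1}+\theta\rfloor.$$
This produces at most $n+1$ binary vectors $y^j$. Let $\mu_j>0$ be the measure of the set of $\theta$ giving $y^j$. Then $y=\sum_j\mu_jy^j$.

CLAIM 1: $\sum_j\mu_jg_{k,T}(y^j)=\Phi_{k,T}(y)$.

*Proof of claim.* For any integers $m_\tau$,
$$\max_\tau(m_\tau-y^\theta_{k,\tau})=\lfloor y_{1,k-1}+\theta\rfloor-\big\lfloor\min_\tau(y_{1,\tau}-m_\tau)+\theta\big\rfloor.$$
The integral of the right side over $\theta$ is $\max_\tau(m_\tau-y_{k,\tau})$. Take $m_\tau=\lfloor d^T_{k,\tau}+\varphi\rfloor$ and integrate over $\varphi$.

We must now divide the sales among the vectors $y^j$, in one way that works for all $k$. Build a network with nodes $(j,t)$, $a_t$, $b_t$ and a sink, and with the following arcs.

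| Arc | Capacity | Meaning |
|---|---|---|
| $a_t\to(j,t)$ | $\mu_jy^j_t$ | production |
| $(j,t)\to(j,t+1)$ | $\infty$ | stock |
| $(j,t)\to$ sink | $\mu_jl_t$ | compulsory sales |
| $(j,t)\to b_t$ | $\mu_j(u_t-l_t)$ | optional sales |
| $b_t\to$ sink | $v_t-l_t$ | total optional sales |

Let $F_k$ be the value of a maximum flow from $\{a_k,\dots,a_n\}$ to the sink.

CLAIM 2: $v_{k,n}-F_k=\max_T\big(\Phi_{k,T}(y)-\sum_{t\in T}(u_t-v_t)\big)$.

*Proof of claim.* Only periods $t\ge k$ matter. In a cut of finite capacity, for each $j$ the nodes $(j,t)$ on the source side are those with $t>\tau_j$, for some $k-1\le\tau_j\le n$. Let $T$ be the set of periods for which $b_t$ is on the sink side. The capacity of the cut is
$$\sum_{t\ge k,\ t\notin T}(v_t-l_t)+\sum_j\mu_j\big(y^j_{k,\tau_j}+d^T_{\tau_j+1,n}\big).$$
Subtracting this from $v_{k,n}$ leaves
$$\sum_j\mu_j(d^T_{k,\tau_j}-y^j_{k,\tau_j})-\sum_{t\in T}(u_t-v_t).$$
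Maximize over the $\tau_j$ and apply Claim 1.

Thus (18) says exactly that $s_{k-1}\ge v_{k,n}-F_k$ for all $k$. If this fails, a minimum cut supplies $T$. Choosing a maximizing $\tau$ for each $\varphi$ then gives a violated linear inequality. This proves the assertion on separation.

Now augment as long as possible from $a_n$, then from $a_{n-1}$, and so on. Later augmentations do not change the outflow of earlier sources. We obtain a lexicographically maximum flow [15], in which $\{a_k,\dots,a_n\}$ sends exactly $F_k$ for every $k$.

Add a last source $a_0$, with arcs of infinite capacity to all nodes $(j,1)$, and augment from it. Since $v\le u$, this saturates every arc entering the sink.

Define $\mu_jv^j_t$ as the total flow on the two sales arcs leaving $(j,t)$. Define $\mu_js^j_{k-1}$ as the flow entering $(j,k)$ from $(j,k-1)$, or from $a_0$ if $k=1$. Flow conservation and the capacities show that $(s^j,v^j,y^j)\in X^{WW}$. Furthermore,
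$$\sum_j\mu_jv^j=v,\qquad\sum_j\mu_js^j_{k-1}=v_{k,n}-F_k\le s_{k-1}.$$
Increasing a stock variable preserves membership in $X^{WW}$. Hence $(s,v,y)\in\operatorname{conv}(X^{WW})$. ∎

## 6. Concluding remarks and open questions.

The formulation of [1] is compact when the denominators are small, whatever the costs. For integer variables of polynomial range, Theorem 3.1 gives the complementary statement for $P_c$: small integer costs suffice, whatever the denominators. Likewise, transshipments over time have compact formulations when either the horizon or the capacities are small integers.

We have not obtained an exact polynomial-size formulation for transshipments when both are large. In our proof, a wrong guess costs an amount proportional to $\|c\|_1$. The slack that it guarantees does not grow with $c$. We also do not know whether the dependence on $D$ in Theorem 3.1 can be made polynomial in $\log D$.

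Finally, the degree of our polynomial is large, and we do not propose the formulation for computation. It is not a network flow problem either, so Zambelli's question [22] is not settled here. A formulation of low degree would be interesting even for the polymatroid of Corollary 4.2.

## REFERENCES

[1] M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey, *Network formulations of mixed-integer programs*, Mathematics of Operations Research, 34 (2009), pp. 194–209.

[2] M. Conforti, B. Gerards, and G. Zambelli, *Mixed-integer vertex covers on bipartite graphs*, in Integer Programming and Combinatorial Optimization, vol. 4513 of Lecture Notes in Computer Science, Springer, 2007, pp. 324–336.

[3] M. Conforti, L. A. Wolsey, and G. Zambelli, *Projecting an extended formulation for mixed-integer covers on bipartite graphs*, Mathematics of Operations Research, 35 (2010), pp. 603–623.

[4] M. Di Summa and L. A. Wolsey, *Mixing sets linked by bi-directed paths*, SIAM Journal on Optimization, 21 (2011), pp. 1594–1613.

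[5] L. Fleischer and M. Skutella, *Quickest flows over time*, SIAM Journal on Computing, 36 (2007), pp. 1600–1630.

[6] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Operations Research, 6 (1958), pp. 419–433.

[7] M. L. Fredman, J. Komlós, and E. Szemerédi, *Storing a sparse table with O(1) worst case access time*, Journal of the ACM, 31 (1984), pp. 538–544.

[8] O. Günlük and Y. Pochet, *Mixing mixed-integer inequalities*, Mathematical Programming, 90 (2001), pp. 429–457.

[9] B. Hajek, *Extremal splittings of point processes*, Mathematics of Operations Research, 10 (1985), pp. 543–556.

[10] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, Journal of the ACM, 32 (1985), pp. 130–136.

[11] B. Hoppe and É. Tardos, *The quickest transshipment problem*, Mathematics of Operations Research, 25 (2000), pp. 36–62.

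[12] P. Hrubeš, *On ε-sensitive monotone computations*, Computational Complexity, 29 (2020), article 6.

[13] M. Loparic, Y. Pochet, and L. A. Wolsey, *The uncapacitated lot-sizing problem with sales and safety stocks*, Mathematical Programming, 89 (2001), pp. 487–504.

[14] R. K. Martin, *Using separation algorithms to generate mixed integer model reformulations*, Operations Research Letters, 10 (1991), pp. 119–128.

[15] N. Megiddo, *Optimal flows in networks with multiple sources and sinks*, Mathematical Programming, 7 (1974), pp. 97–107.

[16] A. Miller and L. A. Wolsey, *Tight formulations for some simple mixed integer programs and convex objective integer programs*, Mathematical Programming B, 98 (2003), pp. 73–88.

[17] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[18] J.-C. Picard, *Maximal closure of a graph and applications to combinatorial problems*, Management Science, 22 (1976), pp. 1268–1272.

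[19] Y. Pochet and L. A. Wolsey, *Polyhedra for lot-sizing with Wagner-Whitin costs*, Mathematical Programming, 67 (1994), pp. 297–323.

[20] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM Journal on Discrete Mathematics, 3 (1990), pp. 411–430.

[21] M. Skutella, *An introduction to transshipments over time*, arXiv:2312.04991, 2023.

[22] G. Zambelli, *Mixed-integer dual network problems are solvable in strongly polynomial time*, arXiv:2611.14045, 2026.
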